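# An O(k log k log d) Rank Bound for Depth-3 Identities, and Interpolation with Polylogarithmic Top Fan-in over Small Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study depth-3 arithmetic circuits with $k$ multiplication gates of degree at most $d$, where $k$ need not be constant. We prove two results.

1. **Identities.** Over every field, a simple and minimal circuit that computes the zero polynomial has rank $O(k\log k\log d)$. The previous bound for arbitrary fields, due to Saxena and Seshadhri, was $O(k^2\log d)$. In every fixed positive characteristic, and for $d\ge k^2$, the new bound is optimal up to a factor $O(\log k)$.

2. **Interpolation.** Over a finite field $\mathbb F$, an $n$-variate polynomial computed by such a circuit can be interpolated in randomized time $\mathrm{poly}(n)\cdot|\mathbb F|^{\mathrm{poly}(k,\log d)}$, using queries from a small extension field. The output is a depth-3 circuit over that extension, possibly with more than $k$ gates. The running time is quasi-polynomial in $n,d,|\mathbb F|$ when $k$ is polylogarithmic. Such a running time was previously known for constant $k$.

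The proof of the rank bound does not use Sylvester–Gallai theorems. It combines matroid intersection with the fact that a nonzero sparse multilinear polynomial cannot vanish at all Boolean points near the all-ones point.

## 1 Introduction

Suppose that a black box holds a polynomial that is a sum of $k$ products of linear functions, and that we wish to find a circuit for it. Shpilka [Shp09] solved this problem for $k=2$ over finite fields in quasi-polynomial time. His algorithm depends on knowing when a polynomial has only one circuit. Two circuits for the same polynomial differ by an identically zero circuit, so this is a question about identities. It is answered by *rank bounds*, which say that a simple and minimal identity involves few independent linear functions.

We determine the correct dependence of the rank bound on $k$, up to a logarithmic factor, in every fixed positive characteristic. We then use the same idea to interpolate circuits with a polylogarithmic number of gates.

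### 1.1 Identically zero depth-3 circuits

Dvir and Shpilka [DS06] proved the first rank bound, $2^{O(k^2)}\log^{k-2}d$, and conjectured a bound linear in $k$. Kayal and Saxena [KS07] showed that a factor of $\log d$ is necessary in fixed positive characteristic. Saxena and Seshadhri proved the bound $O(k^3\log d)$ and constructed identities of rank $\Omega(k\log d)$ [SS11]. They later improved the upper bound to $O(k^2\log d)$ [SS13]. To our knowledge, this is the best previous bound over finite fields.

Over the reals the rank is bounded independently of $d$ [KS09b, SS13], and our result is incomparable with those bounds. For set-multilinear identities, a linear bound follows from the splitting theorem of Lovitz and Petrov [LP23].

### 1.2 Interpolation of depth-3 circuits

Karnin and Shpilka [KS09a] extended [Shp09] to every constant $k$. Their algorithm is deterministic and runs in time $\mathrm{poly}(n)\cdot|\mathbb F|^{(\log d)^{\mathrm{poly}(k)}}$, which is doubly exponential in a power of $k$.

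Sinha gave faster algorithms for two gates, under lower bounds on the rank [Sin16, Sin22]. Saraf and Shringi treated three gates over $\mathbb R$ and $\mathbb C$ [SS25]. Saraf, Shringi and Varadarajan obtained quasi-polynomial time for every constant $k$ over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic [SSV25]. More is known for multilinear circuits [BSV21, PSV24]. We make no assumption on the gates or on the characteristic.

### 1.3 Definitions and statement of results

A *gate* is a nonzero constant times a product of non-constant linear functions, which may have constant terms. A $\Sigma\Pi\Sigma(k)$ circuit is a sum $C=T_1+\dots+T_k$ of gates. Its *degree* is the largest degree of a gate. We identify linear functions that differ by a nonzero scalar.

A linear function is *active* in $C$ if its multiplicity is not the same in all the gates. The *rank* of $C$ is the dimension of the span of its active functions. These are the functions that remain after dividing by the g.c.d. of the gates. In particular, this is the usual rank when $C$ is *simple*, that is, when the g.c.d. is 1. We call $C$ a *minimal identity* if it computes zero and no nonempty proper subset of its gates sums to zero.

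Logarithms are to base 2. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and put
$$R(k,d)=(\log d+3)(k-1)H_{k-2}.$$

**Theorem 1.** *Let $k\ge2$ and $d\ge1$. Over any field, a minimal $\Sigma\Pi\Sigma(k)$ identity of degree at most $d$ has rank at most $R(k,d)$.*

In characteristic $p$, and for $d\ge k\ge3$, there are simple minimal identities of rank at least $(k-2)(1+\log_p(d/k))$. Appendix A recalls a construction.

The *distance* between two gates is the dimension spanned by the homogeneous parts of the functions that occur in them with different multiplicities.

**Corollary 2.** *Let $C$ be a $\Sigma\Pi\Sigma(k)$ circuit of degree at most $d$, over any field, whose gates have pairwise distance greater than $R(2k,d)$. Then $C$ is the only circuit of degree at most $d$ with at most $k$ gates that computes its polynomial, up to the order of the gates.*

The proof of Theorem 1 also applies to polynomial relations of any degree. This gives a sufficient condition for algebraic independence that holds in every characteristic.

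**Corollary 3.** *Let $T_1,\dots,T_r$ be gates of degree at most $d$ over any field. Suppose that, for every nonzero $a\in\mathbb Z^r$, the linear functions with nonzero exponent in $\prod_iT_i^{a_i}$ span a space of dimension greater than $(\log(rd+1)+2)\,rH_{r-1}$. Then $T_1,\dots,T_r$ are algebraically independent.*

Our second main result is the interpolation algorithm.

**Theorem 4.** *Let $f$ be an $n$-variate polynomial computed by a $\Sigma\Pi\Sigma(k)$ circuit $C$ of degree at most $d$ over a finite field $\mathbb F$, where $d\ge2$. There is a randomized algorithm that receives $n,k,d$ and queries $f$ over an extension $\mathbb K$ of size at most $|\mathbb F|\cdot\mathrm{poly}(k,d)$. It runs in time $\mathrm{poly}(n)\cdot|\mathbb F|^{\mathrm{poly}(k,\log d)}$ and, with probability at least $2/3$, outputs a representation over $\mathbb K$ of the form*
$$f=\sum_{c=1}^{k_0}G_c\cdot P_c(w_1,\dots,w_r).$$
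*Here $k_0\le k$, $r=O(k^5\log^2d)$, the $w_i$ are linear forms, the $G_c$ are gates of degree at most $d$, and the $P_c$ are explicitly given polynomials of degree at most $d$.*

*There is a threshold $\Lambda=O(k^4\log^2d)$ such that, if the gates of $C$ have pairwise distance at least $\Lambda$, this representation is $C$ itself.*

Expanding the $P_c$ gives a depth-3 circuit with at most $k(d+1)^r$ gates. Representations of this kind are the generalized depth-3 circuits of [KS09a].

### 1.4 Our techniques

Earlier rank bounds remove a gate by setting one of its factors to zero. This can make other factors proportional, and much of the work goes into controlling that effect. We send variables to *infinity* instead, and keep the leading terms. Factors that involve those variables become constants, and all other factors are unchanged. Two questions arise.

1. How many variables must be sent to infinity before some gate disappears?
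2. How do we keep the rank of the surviving gates high, without knowing which gates survive?

For the first question, we use factors of the circuit as coordinates. The difference between the degrees of two gates in a set of coordinates is then given by a polynomial with at most $2d$ monomials. Its sparsity shows that $\log(2d)$ coordinates suffice.

For the second, we use matroid intersection to choose coordinates that are spread evenly among all ratios of gates. If this is impossible, the obstruction is a small subspace, which we collapse before applying induction. The loss in each step is shared among the remaining dimensions, which produces the harmonic sum.

The case distinction follows the Halmos–Vaughan proof of Hall's theorem [HV50]. Taking leading terms along flags of linear forms is standard in tropical geometry [AK06]. The interpolation algorithm follows the plan of [Shp09]: restrict, glue and lift. Its gluing step is a subspace version of Algorithm 5 there.

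### 1.5 What remains open

We do not know whether the factor $\log k$ in Theorem 1 can be removed. The theorem does not speed up identity testing, where a $\mathrm{poly}(n)\,d^{O(k)}$ black-box algorithm is known [SS12]. Theorem 4 does not in general return a circuit with only $k$ gates, and its running time is not quasi-polynomial for polynomially large $k$.

### 1.6 Organization

Section 2 collects three known facts. Section 3 proves Theorem 1 and its corollaries. Section 4 proves Theorem 4.

## 2 Preliminaries

The first lemma is standard in the study of sparse polynomials [CDGK91, RB91].

**Lemma 5.** *A nonzero multilinear polynomial with at most $N$ monomials is nonzero at some 0/1 point that has at most $\log N$ zero coordinates.*

*Proof.* For a single monomial, take the all-ones point. Otherwise some variable $z$ occurs in some monomials but not in all. Write $P=P_0+zP_1$. One of $P_0,P_1$ has at most $N/2$ monomials, so by induction it is nonzero at a point with at most $\log N-1$ zeros. At that point, $P$ is nonzero for $z=0$ or for $z=1$. ∎

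The second lemma takes the place of the bound on locally decodable codes used in [Shp09].

**Lemma 6.** *Let $A$ be a nonempty finite set of tuples. Suppose that for every $a\in A$ there are at least $r$ positions $j$ such that some member of $A$ differs from $a$ exactly in position $j$. Then $|A|\ge2^r$.*

*Proof.* For $r\ge1$, choose a position that is not constant on $A$, and split $A$ according to its value there. There are at least two parts, and each satisfies the hypothesis with $r-1$. ∎

The third is a case of Edmonds' polymatroid intersection theorem.

**Theorem 7** ([Edm70]). *Let $\rho$ be the rank function of a matroid on a finite set $E$. Let $\sigma:2^E\to\mathbb Z$ be monotone and submodular, with $\sigma(\emptyset)=0$. The largest size of an independent set $X$ that satisfies $|X\cap A|\le\sigma(A)$ for all $A\subseteq E$ is*
$$\min_{A\subseteq E}\big(\rho(E\setminus A)+\sigma(A)\big).$$

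## 3 The rank bound

In this section we prove a stronger form of Theorem 1 that is suited to induction. Extending the field changes neither rank nor minimality, so we assume that the field is infinite.

Call a circuit *homogeneous* if its factors are linear forms and its gates all have the same degree. Any circuit can be homogenized with one new variable. This preserves the degree and the property of being a minimal identity, and it does not decrease the rank.

Let $C$ be homogeneous, and let $m_i(\ell)$ be the multiplicity of the form $\ell$ in $T_i$. The *color* of $\ell$ is
$$m(\ell)=(m_1(\ell),\dots,m_k(\ell))\in\mathbb Q^k/\mathbb Q\cdot(1,\dots,1).$$
A form is active exactly when its color is nonzero. Since the gates have equal degrees,
$$\sum_\ell m(\ell)=0.\tag{1}$$

We use the following notation.

- $\Gamma$ is the span of the colors, and $s(C)=\dim\Gamma\le k-1$.
- $N(C)$ is the maximum, over $i,j$, of the number of forms with $m_i(\ell)\ne m_j(\ell)$. Thus $N(C)\le2d$.
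- For a subspace $S\subseteq\Gamma$, we let $W(S)=\mathrm{span}\{\ell: m(\ell)\notin S\}$.

Colors are rational vectors, whatever the characteristic of the field.

**Theorem 8.** *Let $N\ge1$. Put $\varphi(0)=0$ and $\varphi(s)=(\log N+2)\,sH_{s-1}$ for $s\ge1$. Every homogeneous minimal identity $C$ with $N(C)\le N$ has rank at most $\varphi(s(C))$.*

The proof uses two ways of producing a smaller identity, and a choice of coordinates.

### 3.1 Collapsing a subspace

**Lemma 9.** *Let $C$ be a homogeneous minimal identity and let $S\subseteq\Gamma$ be a subspace. There is a homogeneous minimal identity $C'$ with*
$$N(C')\le N(C),\qquad s(C')\le\dim S,\qquad \mathrm{rank}(C')\ge\mathrm{rank}(C)-\dim W(S).$$

*Proof.* Let $W=W(S)$. Choose coordinates $(w,y)$ in which $w_1,\dots,w_r$ is a basis of $W$. Obtain $C'$ by substituting $w_a=\gamma_az$, where $z$ is a new variable. We choose $\gamma$ so that:

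- no factor that lies in $W$ becomes zero;
- distinct factors outside $W$ remain non-proportional;
- no nonempty proper subsum of the gates becomes zero.

Each requirement excludes the zeros of finitely many nonzero polynomials in $\gamma$. For the second one, two factors outside $W$ can become proportional only if they can be scaled to have the same $y$-part, and their difference is then a nonzero element of $W$. So a suitable $\gamma$ exists, and $C'$ is a homogeneous minimal identity.

The factors outside $W$ keep their colors, which lie in $S$. The factors in $W$ merge into $z$. By (1), the color of $z$ is $-\sum_{\ell\notin W}m(\ell)$, which also lies in $S$. Hence $s(C')\le\dim S$.

If $z$ distinguishes two gates of $C'$, then some form in $W$ distinguished them in $C$. Hence $N(C')\le N(C)$. Finally, the active forms outside $W$ remain active, and their $y$-parts span a space of dimension $\mathrm{rank}(C)-\dim W$. ∎

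### 3.2 Sending a few variables to infinity

**Lemma 10.** *Let $C$ be a homogeneous minimal identity with $N(C)\le N$, in which no two gates are proportional. Let $X$ be a nonempty linearly independent set of active forms. Then there are a subspace $S$ with $0\ne S\subsetneq\Gamma$ and a homogeneous minimal identity $C'$ such that*
$$N(C')\le N,\qquad s(C')\le s(C)-\dim S,$$
$$\mathrm{rank}(C')\ge|\{x\in X: m(x)\notin S\}|-\log N.$$

*Proof.* Extend $X$ to a basis of the space of all linear forms, and use this basis as coordinates. Let $\mathrm{supp}(\ell)$ be the set of coordinates that occur in $\ell$. Choose $x_1\in X$ and two gates $i,j$ with $m_i(x_1)\ne m_j(x_1)$. Define, over $\mathbb Q$,
$$P(z)=\sum_\ell\big(m_i(\ell)-m_j(\ell)\big)\prod_{x\in\mathrm{supp}(\ell)}z_x .$$
This polynomial has at most $N$ monomials. It is nonzero, because $x_1$ is the only form with support $\{x_1\}$. By Lemma 5, it is nonzero at a 0/1 point whose set $D$ of zero coordinates has size at most $\log N$.

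For each gate $h$, let $T_h^D$ be the product of the factors of $T_h$ whose supports avoid $D$, and let $e_h=\deg T_h^D$. The value of $P$ at our point is $e_i-e_j$. Therefore
$$M=(e_1,\dots,e_k)=\sum_{\mathrm{supp}(\ell)\cap D=\emptyset}m(\ell)$$
is a nonzero element of $\Gamma$.

Substitute $x=\gamma_x\theta$ for every $x\in D$, where $\theta$ is a new variable. Choose $\gamma$ so that every factor whose support meets $D$ gets a nonzero coefficient of $\theta$. The gates of largest degree in $\theta$ are those for which $e_h$ is smallest. Call this set of gates $I$. The leading coefficient in $\theta$ gives an identity
$$\sum_{h\in I}c_hT_h^D=0,\qquad c_h\ne0 .$$
Let $J\subseteq I$ be a minimal nonempty set on which this sum vanishes, and let $C'$ be the corresponding circuit. It is a homogeneous minimal identity, with $|J|\ge2$ and $N(C')\le N$.

Let $S$ consist of the vectors of $\Gamma$ that are constant on $J$. Then $M\in S$, so $S\ne0$. Two gates of $C$ indexed by $J$ are not proportional, so $S\ne\Gamma$.

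The colors of $C'$ are restrictions to $J$ of colors of $C$, and the kernel of this restriction is $S$. Thus $s(C')\le s(C)-\dim S$. Every $x\in X\setminus D$ with $m(x)\notin S$ is active in $C'$, which gives the bound on the rank. ∎

### 3.3 Choosing the coordinates

We have no control over the subspace $S$ in Lemma 10. We therefore need one set $X$ that works for every $S$.

**Lemma 11.** *Let $n=\mathrm{rank}(C)$ and $s=s(C)\ge1$. Suppose that $\dim W(S)\ge n(1-\dim S/s)$ for every subspace $S\subseteq\Gamma$. Then there is a set $X$ of $n$ independent active forms such that, for every $S\subseteq\Gamma$ of dimension $q$ and codimension $c=s-q$,*
$$|\{x\in X: m(x)\notin S\}|\ge\frac{nc}{s}-\min(c,q).$$

*Proof.* Write $n=\lambda s+b$ with integers $\lambda\ge0$ and $0\le b<s$. Put $h(q)=\lambda q+\min(q,b)$. Then $h(q)\ge nq/s$ for $0\le q\le s$.

Apply Theorem 7 to the set $E$ of active forms, with $\rho$ the linear rank and
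$$\sigma(A)=h\big(\dim\mathrm{span}\,m(A)\big).$$
The function $\sigma$ is $\lambda$ times a matroid rank function plus a truncation of that function, so it is monotone and submodular. Given $A$, let $S=\mathrm{span}\,m(A)$. The set $E\setminus A$ contains every form whose color is outside $S$. Hence
$$\rho(E\setminus A)+\sigma(A)\ge\dim W(S)+h(\dim S)\ge n .$$
We obtain $n$ independent forms, of which at most $h(\dim S)$ have colors in any given subspace $S$.

At least $n-h(q)=\lambda c+\max(0,b-q)$ of them thus have colors outside $S$. This falls short of $nc/s$ by $bc/s-\max(0,b-q)$. The shortfall is at most $bc/s\le c$. It is also at most $bc/s-(b-q)=q-bq/s\le q$. ∎

### 3.4 Proof of Theorem 1

*Proof of Theorem 8.* We use induction on $s=s(C)$. If $s=0$, there are no active forms and the rank is 0.

Let $s\ge1$. Then $C$ has at least three gates. If two of them are proportional, their sum is nonzero by minimality, and we replace them by that sum. This preserves minimality, the rank, $s(C)$ and $N(C)$. So we may assume that no two gates are proportional.

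Suppose that $n=\mathrm{rank}(C)>\varphi(s)$. Both $\varphi(q)$ and $\varphi(q)/q$ are nondecreasing. For a subspace $S$ of dimension $q<s$, Lemma 9 and the induction hypothesis give
$$n-\dim W(S)\le\varphi(q)\le\frac qs\,\varphi(s)\le\frac{qn}{s}.$$
This is the hypothesis of Lemma 11, which holds trivially for $q=s$.

Take the set $X$ from Lemma 11 and apply Lemma 10. We get a subspace $S$ of dimension $q\ge1$ and codimension $c\ge1$, and an identity $C'$ with $s(C')\le c<s$. By induction,
$$\varphi(c)\ \ge\ \mathrm{rank}(C')\ >\ \frac cs\,\varphi(s)-\min(c,q)-\log N.\tag{2}$$
On the other hand,
$$\frac cs\,\varphi(s)-\varphi(c)=(\log N+2)\,c\,(H_{s-1}-H_{c-1})\ge(\log N+2)\,\frac{cq}{s-1}.$$
Since $c+q=s$ and $c,q\ge1$, the fraction $cq/(s-1)$ is at least $1$, and it is also at least $\min(c,q)/2$. The last expression is therefore at least $\log N+\min(c,q)$. This contradicts (2). ∎

Theorem 1 follows by homogenizing and taking $N=2d$ and $s\le k-1$.

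*Proof of Corollary 2.* Let $C'$ be another circuit of degree at most $d$, with at most $k$ gates, for the same polynomial. Partition the gates of $C-C'$ into minimal identities. Each part has rank at most $R(2k,d)$, so it contains at most one gate of $C$. Each of the $k$ parts that contain a gate of $C$ must also contain a gate of $C'$. Hence each contains exactly one, and the two circuits have the same gates. ∎

*Proof of Corollary 3.* A polynomial relation among the $T_i$ contains a minimal identity $\sum_\alpha c_\alpha T^\alpha=0$, where the exponent vectors $\alpha$ are distinct. Homogenize it. At most $rd+1$ forms occur. The multiplicity of each form in the gate indexed by $\alpha$ is an affine function of $\alpha\in\mathbb Z^r$, so $s\le r$. By Theorem 8, the ratio $T^{\alpha-\beta}$ of two of its terms violates the hypothesis. ∎

## 4 Interpolation

In this section we prove Theorem 4. We fix the parameters
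$$L=\lfloor\log2d\rfloor,\quad t=L+2,\quad a=k^3L,\quad \Lambda=(kt+1)a+\lceil R(2k,d)\rceil,\quad r=k\Lambda .$$
The field $\mathbb K$ is the smallest extension of $\mathbb F$ whose size exceeds a suitable fixed polynomial in $k$ and $d$.

The proof has three parts.

- **Separating the gates.** After a few linear forms are treated as constants, any two gates are either proportional or far apart.
- **Interpolating in few variables.** We isolate one gate by the method of Lemma 10, and glue it together from several projections.
- **Lifting.** Corollary 2 lets us extend the gates to all variables, one variable at a time.

### 4.1 Separating the gates

Given a space $W$ of linear forms, call a linear function *free* if its homogeneous part is not in $W$.

**Lemma 12.** *There are a space $W$ of dimension at most $r$ and a representation*
$$f=\sum_{c=1}^{k_0}Q_cG_c,\qquad k_0\le k,$$
*with the following properties. Each $Q_c$ is a nonzero polynomial of degree at most $d$ in the forms of $W$. Each $G_c$ is a product of at most $d$ free factors of $C$. For $c\ne c'$, the homogeneous parts of the functions that have different multiplicities in $G_c$ and $G_{c'}$ span at least $\Lambda$ dimensions modulo $W$.*

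*Proof.* Start with $W=0$, and consider the product of the free factors of each gate. Suppose that two such products are not proportional, but the functions in which they differ span fewer than $\Lambda$ dimensions modulo $W$. Add the homogeneous parts of these functions to $W$. The two products become proportional, and products that were proportional remain so. This can happen at most $k-1$ times.

At the end, add up the gates whose free parts are proportional, and discard the sums that vanish. ∎

Since one space $W$ serves all the gates, the threshold $\Lambda$ does not have to grow as gates are merged. This is why the exponent in Theorem 4 is polynomial in $k$.

### 4.2 Isolating one gate

We now work with variables $\tau,u_1,\dots,u_\Lambda$. Let $E$ be the space of polynomials of degree at most 1 in these variables, and let $E_0=\mathrm{span}(1,\tau)$. A *separated sum* is a polynomial
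$$F=\sum_{c=1}^{k_0}q_c(\tau)\,G_c(\tau,u),\qquad k_0\le k,\tag{3}$$
that satisfies three conditions:

- each $q_c$ is nonzero and has degree at most $d$;
- each $G_c$ is a product of at most $d$ functions from $E\setminus E_0$;
- for $c\ne c'$, the $u$-parts of the functions in which $G_c$ and $G_{c'}$ differ span $\Lambda$ dimensions.

Let $X\subset E$ be a set of functions with independent $u$-parts. Complete $X\cup\{\tau\}$ to a system of affine coordinates. We write $[X^\alpha]F$ for the coefficient of the monomial $X^\alpha$ in $F$. It is a polynomial in the remaining coordinates.

**Lemma 13.** *Let $F$ be a separated sum with $k_0\ge1$. Suppose that, for all $c\ne c'$, the set $X$ contains at least $kL$ functions in which $G_c$ and $G_{c'}$ differ. Then there are an index $c$, a monomial $X^\alpha$ of degree at most $d$, and a constant $\beta\ne0$ such that*
$$[X^\alpha]F=q_c\cdot[X^\alpha]G_c,\qquad [X^\alpha]G_c=\beta\prod_g g|_{X=0}.$$
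*The product is over the factors of $G_c$ outside $\mathrm{span}(X)$, with multiplicity.*

*Proof.* For $Z\subseteq X$, let $\nu_Z(c)$ be the number of factors of $G_c$ in $\mathrm{span}(Z)$, with multiplicity. Put $Z_0=X$, and let $I_0$ be the set of indices that minimize $\nu_{Z_0}$.

Suppose that $Z_j$ and $I_j$ have been defined, with $|X\setminus Z_j|\le jL$ and $2\le|I_j|\le k-j$. Pick distinct $c,c'\in I_j$. For $Z\subseteq Z_j$, the difference $\nu_Z(c)-\nu_Z(c')$ is a multilinear polynomial in the indicator vector of $Z$, with at most $2d$ monomials. As in Lemma 10 it is nonzero, because $Z_j$ still contains a function in which $G_c$ and $G_{c'}$ differ.

By Lemma 5, removing at most $L$ elements from $Z_j$ gives a set $Z_{j+1}$ on which this difference is nonzero. Let $I_{j+1}\subsetneq I_j$ consist of the indices in $I_j$ that minimize $\nu_{Z_{j+1}}$. The process ends with a single index, say $I_J=\{c\}$.

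Give each $x\in X$ the weight $\sum_{j:\,x\in Z_j}(d+1)^{J-j}$, and give all other coordinates weight 0. Since the sets $Z_j$ are nested, the lowest weight of a monomial of $q_{c'}G_{c'}$ is
$$\sum_{j=0}^J\nu_{Z_j}(c')\,(d+1)^{J-j}.$$
Each $\nu_{Z_j}(c')$ is at most $d$, so $c$ is the unique minimizer of this quantity.

The part of lowest weight of $G_c$ is a nonzero polynomial in $X$, times $\prod_g g|_{X=0}$. Take $X^\alpha$ to be any monomial of that polynomial. ∎

The factors of $[X^\alpha]F$ outside $E_0$ are thus the images modulo $\mathrm{span}(X)$ of the factors of $G_c$ outside $E_0+\mathrm{span}(X)$.

### 4.3 Gluing the projections

**Lemma 14.** *Let $Y_0,\dots,Y_t$ be subspaces of $E$ such that the sum $E_0+Y_0+\dots+Y_t$ is direct. Let $\mathcal G$ be a multiset of at most $d$ functions from $E\setminus E_0$. Let $\mathcal G_j$ be the multiset of images in $E/Y_j$ of the members of $\mathcal G$ outside $E_0+Y_j$. All functions are taken up to scalars. Then $\mathcal G$ can be computed from $\mathcal G_0,\dots,\mathcal G_t$ in polynomial time.*

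*Proof.* Suppose first that $\mathcal G_0$ is nonempty. We claim that there are $h\in\mathcal G_0$ and $j\ge1$ such that, in $E/Y_0$:

- (a) $h\notin E_0+Y_j$;
- (b) every member of $\mathcal G_0$ that is a nonzero multiple of $h$ modulo $Y_j$ is itself a multiple of $h$.

Assume otherwise. For each $h$, condition (a) fails for at most one $j$. So there are at least $t-1$ indices for which (a) holds and (b) fails.

Decompose $E/Y_0$ into the blocks $Y_1,\dots,Y_t$ and one complementary block. Fix a member of $\mathcal G_0$ and a block in which its component $v$ is nonzero. Let $A$ be the set of members whose component in that block is a nonzero multiple of $v$, scaled so that this component equals $v$. A failure of (b) at any other block gives a member of $A$ that differs only in that block. By Lemma 6, $|A|\ge2^{t-2}>d$, a contradiction. This proves the claim.

Find such $h$ and $j$ by exhaustive search. By (a), some $h'\in\mathcal G_j$ is a nonzero multiple of $h$ modulo $Y_0+Y_j$. Take any such $h'$, and let $g\in\mathcal G$ be a function from which it comes. By (a), $g$ has an image in $\mathcal G_0$, and by (b) this image is $h$.

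Scale $h'$ to agree with $h$ modulo $Y_0+Y_j$. Since $Y_0\cap Y_j=0$, exactly one element of $E$ reduces to both $h$ and $h'$, and it is $g$ up to a scalar. Record $g$, remove its images from all the multisets, and repeat.

Once $\mathcal G_0$ is empty, all remaining functions lie in $E_0+Y_0$. Reduction modulo $Y_1$ is injective on this space, so they can be read from $\mathcal G_1$. ∎

### 4.4 Interpolating in few variables

---

**Algorithm 1: Separated sums**

*Input:* the list of coefficients of a polynomial $F(\tau,u)$.

Explore all sequences of at most $k$ stages of the following form. Abandon a sequence when one of its steps cannot be carried out.

1. Guess sets $X_0,\dots,X_t\subset E$, each of size at most $a$, whose $u$-parts are jointly independent. Guess monomials $X_j^{\alpha_j}$ of degree at most $d$.
2. For each $j$, find the linear factors of $[X_j^{\alpha_j}]F$ outside $E_0$ by trial division.
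3. Apply Lemma 14 with $Y_j=\mathrm{span}(X_j)$ to obtain a product $G$ of at most $d$ functions from $E\setminus E_0$.
4. Check that $q=[X_0^{\alpha_0}]F\,/\,[X_0^{\alpha_0}]G$ is a nonzero polynomial in $\tau$ of degree at most $d$. Record $(q,G)$ and replace $F$ by $F-qG$.

*Output:* the pairs of a shortest sequence that ends with $F=0$.

---

**Theorem 15.** *Algorithm 1 runs in time $|\mathbb K|^{\mathrm{poly}(k,\log d)}$. On a separated sum (3), it outputs the pairs $(q_c,G_c)$, up to order and scalars.*

*Proof.* A sequence of guesses consists of $\mathrm{poly}(k,\log d)$ field elements and integers of size at most $d$. Every polynomial that arises has at most $(2d+1)^{\Lambda+1}$ coefficients. This gives the running time.

Since any two of the $G_c$ differ in $\Lambda\ge(kt+1)a$ dimensions, we can greedily choose $kt+1$ sets that satisfy Lemma 13, have size at most $a$ each, and have jointly independent $u$-parts. Some $t+1$ of them isolate the same index $c$. For this guess, Lemmas 13 and 14 show that the stage records $(q_c,G_c)$. What remains is a separated sum with one term fewer. Hence some sequence ends with zero after $k_0$ stages.

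A shortest sequence therefore has at most $k_0$ stages. View (3) as a circuit in the variables $u$ over the field $\mathbb K(\tau)$. Its gates have pairwise distance $\Lambda>R(2k,d)$. By Corollary 2, the sequence consists of the same terms $q_cG_c$. Unique factorization then determines $q_c$ and $G_c$ up to scalars. ∎

### 4.5 Lifting, and the proof of Theorem 4

---

**Algorithm 2: General circuits**

Choose $b,v_1,\dots,v_r,z_1,\dots,z_\Lambda\in\mathbb K^n$ uniformly at random, and let $V=\mathrm{span}(v_1,\dots,v_r)$. For every tuple $(y_1,\dots,y_\Lambda)$ with $y_j\in z_j+V$, starting with $y_j=z_j$, do the following. Write $Yu=\sum_ju_jy_j$.

1. For each unit vector $e_i$, interpolate $F_i(\tau,u)=f(b+\tau e_i+Yu)$ and run Algorithm 1 on it.
2. Match the resulting products, and their factors, by their restrictions to $\tau=0$. Assemble them into $n$-variate products $G_c$.
3. Simulate black boxes for the $Q_c$, and express the $Q_c$ as polynomials of degree at most $d$ in $r$ linear forms.
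4. Test at random points whether $f=\sum_cQ_cG_c$. If so, output this representation and stop.

If a step fails, move to the next tuple.

---

*Proof of Theorem 4.* Fix $W$, $Q_c$ and $G_c$ as in Lemma 12. Let $W^\perp\subseteq\mathbb K^n$ be the subspace on which all forms of $W$ vanish.

**A good tuple exists.** With probability at least $1-r/|\mathbb K|$ we have $V+W^\perp=\mathbb K^n$. In that case fix a linear projection onto $W^\perp$ whose kernel lies in $V$, and let $y_j$ be the image of $z_j$. The algorithm tries this tuple, and its entries are independent and uniform in $W^\perp$. We require the following.

- The homogeneous part $\bar g$ of each free factor $g$ is nonzero at $y_1$.
- For distinct free factors $g,g'$, we have $g(b)\bar g'(y_1)\ne g'(b)\bar g(y_1)$.
- For $c\ne c'$, the homogeneous parts of the functions in which $G_c$ and $G_{c'}$ differ still span $\Lambda$ dimensions after composition with $Y$.
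- $Q_c(b)\ne0$ for every $c$.

Each requirement holds when a certain nonzero polynomial in $b$ and the $y_j$ does not vanish. The degrees of these polynomials sum to $\mathrm{poly}(k,d)$. By the Schwartz–Zippel lemma and the choice of $\mathbb K$, a tuple satisfying all of them is tried with probability at least $0.9$. We analyze the four steps on this tuple.

**Steps 1 and 2.** Each $Q_c$ is invariant under translations by $W^\perp$. Hence
$$F_i(\tau,u)=\sum_cQ_c(b+\tau e_i)\,G_c(b+\tau e_i+Yu),$$
and this is a separated sum. By Theorem 15 we obtain its factors, which are scalar multiples of
$$g(b)+\tau\,\bar g(e_i)+\bar g(Yu).$$
Their restrictions to $\tau=0$ do not depend on $i$, and are non-proportional for distinct $g$. So there is exactly one way to match the factors and the products across different $i$, and we can scale matched factors consistently. The constant term then gives $g(b)$, and the coefficients of $\tau$ give $\bar g(e_1),\dots,\bar g(e_n)$. These values determine $g$.

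**Step 3.** For every point $x$ we have, as polynomials in $u$,
$$f(x+Yu)=\sum_cQ_c(x)\,G_c(x+Yu).\tag{4}$$
At $x=b$, the polynomials $G_c(x+Yu)$ are linearly independent. Otherwise some minimal identity would contain two gates at distance $\Lambda$, contrary to Theorem 1.

Now fix any $x$ and consider the line $b+\theta(x-b)$. Some maximal minor of the coefficient matrix of these polynomials is nonzero at $\theta=0$, and it has degree at most $kd$ in $\theta$. So for all but $kd$ values of $\theta$, equation (4) determines the values of the $Q_c$ by linear algebra. Interpolating from $d+1$ such values gives $Q_c(x)$. This is the required black box.

For each $i$, search $V$ for a vector $p_i$ such that
$$Q_c\big(x+\theta(e_i-p_i)\big)\equiv Q_c(x)\quad\text{for all }c,$$
testing these identities at random points. Such a vector exists because $V+W^\perp=\mathbb K^n$. Applying the $n$ identities in turn gives $Q_c(x)=Q_c(\sum_ix_ip_i)$. Write $\sum_ix_ip_i=\sum_{j=1}^rw_j(x)v_j$, where the $w_j$ are linear forms. Then $Q_c=P_c(w_1,\dots,w_r)$, where $P_c(\xi)=Q_c(\sum_j\xi_jv_j)$. We find $P_c$ by dense interpolation.

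**Step 4 and the running time.** There are at most $|\mathbb K|^{r\Lambda}$ tuples, and each is handled in time $\mathrm{poly}(n)\cdot|\mathbb K|^{\mathrm{poly}(k,\log d)}$. We repeat each random identity test enough times that all tests of Step 4, and all tests made on the good tuple, are correct with probability at least $0.9$. The algorithm then never outputs a wrong representation, and it stops at the good tuple if it has not stopped earlier. Since $|\mathbb K|\le|\mathbb F|\cdot\mathrm{poly}(k,d)$, the running time is as claimed.

Finally, suppose that the gates of $C$ have pairwise distance at least $\Lambda$. Then $W=0$, the $Q_c$ are constants, and the good tuple is the first one tried. The output is therefore $C$. ∎

## A Identities of high rank

For completeness we give a version of the constructions of [KS07, SS11]. Let the characteristic be $p$, and let $d\ge k\ge3$. Put $t=k-2$ and $r=\lfloor\log_p(d/t)\rfloor$.

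For $j=1,\dots,t$, let $U_j$ be the $\mathbb F_p$-span of $r$ new variables, and let $x_j,y_j$ be two further new variables. The polynomial $\Phi_j(y)=\prod_{u\in U_j}(y+u)$ is additive in $y$. So the gates
$$A_j=\Phi_j(x_j),\qquad B_j=\Phi_j(y_j),\qquad C_j=\Phi_j(x_j+y_j)$$
satisfy $C_j=A_j+B_j$. Telescoping gives
$$\prod_{j}C_j=\prod_jA_j+\sum_{j=1}^t\Big(\prod_{i<j}A_i\Big)B_j\Big(\prod_{i>j}C_i\Big).$$
This identity has $k$ gates and degree $tp^r\le d$. It is simple, since $\prod_jA_j$ and $\prod_jC_j$ are coprime.

To see that it is minimal, divide by $\prod_jC_j$ and put $a_j=A_j/C_j$. The $a_j$ are non-constant functions of disjoint sets of variables, so they are algebraically independent. The terms on the right become $a_1\cdots a_t$ and $a_1\cdots a_{j-1}(1-a_j)$, which are linearly independent. Hence the displayed relation is the only linear relation among the gates, up to a scalar.

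The rank is $t(r+2)\ge(k-2)(1+\log_p(d/k))$. For fixed $p$ and $d\ge k^2$, this is $\Omega(k\log d)$.
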